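\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Admissibility Constant of Ridge Regularized\\
Convex Least Squares via Posterior Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee proved that no estimator of a Gaussian mean beats convex constrained least squares at every parameter by more than a universal factor, and asked for the optimal factor. Chen, Guntuboyina and Zhang extended the question to convex penalties and showed that the factor is at least two. We prove that it is exactly two for every closed convex constraint and every convex penalty, in every dimension, once the objective contains a ridge term of weight $\lambda\ge1/2$. Without a ridge term, the factor is again exactly two against competitors that receive at most $40\%$ of the sample, and it is exactly two at equal sample size for separable problems on boxes. The general case with neither a ridge term nor a sample advantage remains open. The proof takes as prior the law of the estimator refitted on its own output. Talagrand's inequality bounds the least squares risk by an entropic cost of coupling this prior with itself. A Poincar\'e inequality, inherited from the response noise, then shows that a posterior coupling costs no more than the Bayes risk.
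\end{abstract}

\section{Introduction}
Least squares with a convex constraint or a convex penalty covers isotonic and convex regression, the lasso, total variation denoising and nuclear norm shrinkage. It has neither of the classical optimality properties. It can be inadmissible, as Stein's example shows, and its maximal risk can exceed the minimax risk by an unbounded factor \cite{chatterjee}. Yet it can never be beaten \emph{everywhere} by more than a universal factor. This theorem of Chatterjee \cite{chatterjee} is one of the few guarantees for empirical risk minimization that ask nothing of the class beyond convexity. How large can that factor be?

\paragraph{Setup.}
Let $K\subseteq\R^n$ be nonempty, closed and convex. We observe
\[
 Y=\theta+Z,\qquad \theta\in K,\qquad Z\sim\gamma:=\cN(0,I_n).
\]
This is fixed design regression, with $\theta$ the vector of regression values and the noise level scaled to one. Let $f:K\to\R$ be lower semicontinuous and bounded below, and suppose that $f-\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda\ge0$. We call $(K,f)$ a \emph{problem with ridge weight $\lambda$}. The least squares estimator and its risk are
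\begin{equation}\label{eq:lse}
 P(y)=\operatorname*{argmin}_{x\in K}\Big\{\tfrac12\|y-x\|^2+f(x)\Big\},
 \qquad R(\theta)=\E\|P(\theta+Z)-\theta\|^2 .
\end{equation}
A competitor is any Borel map $g:\R^n\to\R^n$. For $t>0$ put
\[
 R_t(g,\theta)=\E\|g(\theta+Z/\sqrt t)-\theta\|^2 .
\]
When $Y$ is a sample mean, $t$ is the competitor's sample size divided by that of least squares. The usual comparison is $t=1$.

\begin{definition}[Admissibility constant]
$C(\lambda,t)$ is the supremum of all $c\ge0$ with the following property. For every $n$, every problem with ridge weight $\lambda$ and every competitor $g$, some $\theta\in K$ satisfies $R_t(g,\theta)\ge cR(\theta)$.
\end{definition}

Chatterjee \cite[Theorem 1.4]{chatterjee} obtained a positive constant for $f=0$ and $t=1$, and asked for its optimal value. Chen, Guntuboyina and Zhang \cite{cgz} allowed penalties, proved $6.05\times10^{-6}\le C(0,1)\le\frac12$, and left the exact value open. Kur, Putterman and Rakhlin \cite{kpr} gave a shorter argument, which they report yields a constant of order $10^{-3}$.

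These proofs estimate the least squares risk and a Bayes or minimax risk separately, through concentration and testing inequalities. Each step loses a constant. A proof of the value $\frac12$ can afford no such loss, because $\frac12$ is approached whenever $K$ is so small that the data are uninformative. In that regime the best competitor returns the prior mean, while least squares behaves like an independent draw from the prior and pays twice its variance. We therefore compare the two risks directly, through inequalities that are all tight in this regime.

\subsection{Summary of contributions}

\begin{theorem}[Sharp admissibility constant]\label{thm:main}
We have $C(\lambda,t)=\frac12$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\lambda\ge\frac12$ and $0<t\le1$;
\item $\lambda\ge0$ and $0<t\le0.4\,(1+\lambda)$.
\end{enumerate}
In case \textup{(a)}, every problem has a prior $\pi$ on $K$ such that
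\begin{equation}\label{eq:bayes}
 \int R\,d\pi\le2\int R_t(g,\cdot)\,d\pi\qquad\text{for every competitor }g .
\end{equation}
\end{theorem}

\begin{enumerate}[leftmargin=*]
\item \textbf{The exact constant at equal sample size.}
Case (a) answers the optimal constant question for ridge regularized convex least squares with $\lambda\ge\frac12$. The constraint, the remaining penalty and the dimension are arbitrary, and the threshold on $\lambda$ depends on none of them. By \eqref{eq:bayes}, under one explicit prior least squares is as accurate as a sample from the posterior.

\item \textbf{The exact constant without regularization, up to sample size.}
Case (b) includes the plain projection onto any closed convex set. No procedure that uses $40\%$ of the data can have less than half its risk everywhere by a fixed margin. The factor two cannot be lowered, however little data the competitor receives.

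\item \textbf{Separable problems.}
For separable penalties on bounded boxes, \eqref{eq:bayes} holds with $\lambda=0$ and $t=1$ (Proposition~\ref{prop:box}).

\item \textbf{Coupling inequalities.}
Propositions~\ref{prop:stationary} and~\ref{prop:local} bound the least squares risk by an entropic self-coupling cost. Proposition~\ref{prop:gain} bounds that cost for any prior with a Poincar\'e inequality. They involve no covering numbers and no unspecified constants.
\end{enumerate}

We do not determine $C(0,1)$, so the question of \cite{chatterjee,cgz} is not settled in its full generality. Section~\ref{sec:discussion} explains where the argument stops. Appendix~\ref{app:related} discusses further related work.

\begin{table}[t]
\centering\small
\caption{Bounds on the admissibility constant. The constraint is an arbitrary closed convex set except in the last row.}
\begin{tabular}{@{}llll@{}}
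\toprule
Reference & Penalty & Sample ratio & Constant\\
\midrule
Chatterjee \cite{chatterjee} & none & $t=1$ & positive\\
Chen et al.\ \cite{cgz} & convex & $t=1$ & in $[6.05\times10^{-6},\,1/2]$\\
Kur et al.\ \cite{kpr} & none & $t=1$ & lower bound of order $10^{-3}$\\
\midrule
Theorem~\ref{thm:main}(a) & convex, $\lambda\ge1/2$ & $t=1$ & exactly $1/2$\\
Theorem~\ref{thm:main}(b) & convex or none & $t\le0.4$ & exactly $1/2$\\
Proposition~\ref{prop:box} & separable convex, on a box & $t=1$ & exactly $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Self-Couplings and the Least Squares Risk}\label{sec:coupling}

This section bounds the risk of $P$ without reference to any competitor. The bounds hold for every coupling of a certain prior with itself. We choose the coupling in Section~\ref{sec:bayes}.

\subsection{The refitting kernel}

Fix $L$ with $(1+\lambda)^{-1}\le L\le1$. The function $\frac12\|x\|^2+f(x)$, extended by $+\infty$ outside $K$, is closed and $L^{-1}$-strongly convex. Its conjugate
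\[
 \varphi(y)=\max_{x\in K}\big\{\ip xy-\tfrac12\|x\|^2-f(x)\big\}
\]
is therefore convex with $L$-Lipschitz gradient $\nabla\varphi=P$. We use the two standard consequences \cite[Chapter 18]{bc}
\begin{gather}
 0\le\varphi(y')-\varphi(y)-\ip{P(y)}{y'-y}\le\tfrac L2\|y'-y\|^2,\label{eq:smooth}\\
 \|P(y)-P(y')\|^2\le L\ip{P(y)-P(y')}{y-y'}.\label{eq:coco}
\end{gather}

\begin{definition}[Refitting kernel]
For $\theta\in K$, let $Q_\theta$ be the law of $P(\theta+Z)$, and write $Qh(\theta)=\int h\,dQ_\theta$. A prior $\pi$ on $K$ is \emph{stationary} if $P(\theta+Z)\sim\pi$ when $\theta\sim\pi$ is independent of $Z$.
\end{definition}

A law $\nu$ has \emph{Poincar\'e constant at most $\kappa$} if $\Var_\nu(h)\le\kappa\int\|\nabla h\|^2d\nu$ for every $C^1$ function $h\in L^2(\nu)$. Since the fit is a Lipschitz function of the responses, it inherits such an inequality from the noise.

\begin{lemma}[Poincar\'e inequality for fitted values]\label{lem:poincare}
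Each $Q_\theta$ has Poincar\'e constant at most $L^2$. If $L<1$, there is a stationary prior with finite second moment and Poincar\'e constant at most $L^2/(1-L^2)$.
\end{lemma}

The proof is given in Appendix~\ref{app:coupling}.

\subsection{Two coupling bounds}

Let $X\sim\nu$ have a finite second moment, and let $Y_s=X+Z/\sqrt s$. Define
\[
 V_\nu=\E\|X-\E X\|^2,\qquad
 q_\nu(s)=\E\big\|\E[X\mid Y_s]-\E X\big\|^2,\qquad
 \mmse_\nu(s)=V_\nu-q_\nu(s).
\]
Then $\mmse_\nu(s)=\inf_g\int R_s(g,\cdot)\,d\nu$ is the Bayes risk, and $q_\nu(s)$ is the variance that the data explain. The latter is nonnegative and nondecreasing in $s$. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

\begin{proposition}[Stationary coupling bound]\label{prop:stationary}
Let $\pi$ be stationary with finite second moment. For every coupling $(X,U)$ of $\pi$ with itself,
\[
 \frac12\int R\,d\pi\le\frac12\E\|X-U\|^2
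 +\frac L2\Big(I(X;U)+\frac12\int_0^1q_\pi(s)\,ds\Big).
\]
\end{proposition}

\begin{proof}[Proof sketch]
By stationarity, $X=P(Y)$ for a data vector $Y$ drawn from the model with prior $\pi$. The bracket is the average relative entropy of $Y-\E Y$, given $U$, with respect to $\gamma$. Talagrand's inequality thus provides a Gaussian $\widetilde Z$ that is close to $Y-\E Y$ and independent of $U$. Now $U+\widetilde Z$ is a second data vector, with true mean $U$. We compare the two fits by \eqref{eq:coco}. Appendix~\ref{app:coupling} has the full proof.
\end{proof}

When $L=1$, a stationary prior may fail to exist or may have a large Poincar\'e constant. The next bound uses one step of the kernel instead. Its error term is an increment of the expected optimal objective value
\[
 e(\theta)=\E\,e_0(\theta+Z),\qquad
 e_0(y)=\min_{x\in K}\big\{\tfrac12\|y-x\|^2+f(x)\big\}=\tfrac12\|y\|^2-\varphi(y).
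\]

\begin{proposition}[One step coupling bound]\label{prop:local}
For every $\theta\in K$ and every coupling $(X,U)$ of $Q_\theta$ with itself,
\[
 \tfrac12R(\theta)\le\tfrac12\E\|X-U\|^2+L\,I(X;U)+e(\theta)-Qe(\theta).
\]
\end{proposition}

The proof, also in Appendix~\ref{app:coupling}, uses \eqref{eq:smooth} in place of \eqref{eq:coco}.

\section{How a Poincar\'e Inequality Controls the Coupling Cost}\label{sec:bayes}

It remains to find a coupling whose cost is at most the Bayes risk $\mmse_\nu(t)$. We draw $U$ from the posterior of $X$ given $Y_T$, conditionally independently of $X$, and call $(X,U)$ the \emph{posterior coupling at precision $T$}. It satisfies
\begin{equation}\label{eq:replica}
 \tfrac12\E\|X-U\|^2=\mmse_\nu(T).
\end{equation}
Taking $T>t$ makes this smaller than $\mmse_\nu(t)$. We show that the saving pays for the information term.

\subsection{Information in a posterior coupling}

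Translate $\nu$ so that $\E X=0$, and write $m_s(y)=\E[X\mid Y_s=y]$. For fixed $x$, decompose $z\mapsto m_s(x+z/\sqrt s)$ in $L^2(\gamma;\R^n)$ into its Hermite components $m_{s,k}(x,z)$ of degree $k=0,1,\dots$. Set
\[
 v_k(s)=\E\|m_{s,k}(X,Z)\|^2,\qquad H_\nu(s)=\sum_{k\ge0}\frac{v_k(s)}{k+1}.
\]
By orthogonality, $\sum_kv_k(s)=q_\nu(s)$.

\begin{lemma}[Information bound]\label{lem:info}
For every $\nu$ with finite second moment, the posterior coupling at precision $T$ satisfies
\[
 I(X;U)\le Tq_\nu(T)-\frac12\int_0^Tq_\nu(s)\,ds-\frac T2H_\nu(T).
\]
\end{lemma}

The subtracted terms are large if $q_\nu$ keeps growing beyond $t$. This fails for a prior that is already fully recovered at precision $t$. A Poincar\'e inequality rules out such saturation.

\begin{lemma}[Growth of the explained variance]\label{lem:growth}
Let $\nu$ have finite second moment and Poincar\'e constant at most $\kappa$. Let $t>0$ and $\frac{t\kappa}{1+t\kappa}\le\rho\le1$. Then, for $s\ge t$ and $T\ge2t$,
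\[
 q_\nu(s)\ge\frac{q_\nu(t)}{\rho+(1-\rho)t/s},\qquad
 H_\nu(T)\ge\frac{q_\nu(t)}{\rho+2(1-\rho)t/T}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Apply the Poincar\'e inequality to the mean of the Bayes estimator, viewed as a function of the parameter. This gives $v_0(t)\le\rho\,q_\nu(t)$. The remaining Hermite components are due to noise, and they shrink when part of the noise is averaged out. Both lemmas are proved in Appendix~\ref{app:bayes}.
\end{proof}

For $0<r\le\frac12$ and $0\le\rho\le1$, define
\[
 J(r,\rho)=\frac12\left[\int_r^1\frac{u\,du}{\rho u+(1-\rho)r}+\frac1{\rho+2(1-\rho)r}\right].
\]

\begin{proposition}[Cost of the posterior coupling]\label{prop:gain}
Under the assumptions of Lemma~\ref{lem:growth}, let $T\ge2t$ and suppose that $J(t/T,\rho)\ge1$. Then the posterior coupling at precision $T$ satisfies
\[
 \frac12\E\|X-U\|^2+\frac1T\Big(I(X;U)+\frac12\int_0^tq_\nu(s)\,ds\Big)\le\mmse_\nu(t).
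\]
\end{proposition}

\begin{proof}
By \eqref{eq:replica} and Lemma~\ref{lem:info}, the left side is at most
\[
 V_\nu-\frac1{2T}\int_t^Tq_\nu(s)\,ds-\frac12H_\nu(T).
\]
By Lemma~\ref{lem:growth} and the substitution $s=Tu$, this is at most $V_\nu-J(t/T,\rho)\,q_\nu(t)\le\mmse_\nu(t)$.
\end{proof}

We need two values of $J$. Since $\log\frac{17}9<0.64$ and $\log\frac{10}7<0.36$,
\begin{align}
 2J\big(\tfrac13,\tfrac49\big)
 &=\tfrac94\big(\tfrac23-\tfrac5{12}\log\tfrac{17}9\big)+\tfrac{27}{22}
 >0.9+\tfrac{27}{22}>2,\label{eq:Ja}\\
 2J\big(\tfrac25,\tfrac27\big)
 &=\tfrac72\big(\tfrac35-\log\tfrac{10}7\big)+\tfrac76
 >0.84+\tfrac76>2.\label{eq:Jb}
\end{align}

\subsection{From couplings to admissibility}

The next lemma removes the error term in Proposition~\ref{prop:local}, also when $K$ is unbounded. It is proved in Appendix~\ref{app:coupling}.

\begin{lemma}[Drift argument]\label{lem:drift}
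Suppose that $\frac12R(\theta)\le\mmse_{Q_\theta}(t)+e(\theta)-Qe(\theta)$ for all $\theta\in K$. Then for every competitor $g$ and every $c\in(0,\frac12)$, some $\theta\in K$ satisfies $R_t(g,\theta)\ge cR(\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $C(\lambda,t)\le\frac12$ holds for all $\lambda$ and $t$, by Proposition~\ref{prop:sharp}. We prove the lower bounds.

(a) Since $\lambda\ge\frac12$, we may take $L=\frac23$. Lemma~\ref{lem:poincare} gives a stationary prior $\pi$ with Poincar\'e constant at most $\kappa=\frac45$. Apply Proposition~\ref{prop:gain} with $t=1$, $T=3=2/L$ and $\rho=\frac{\kappa}{1+\kappa}=\frac49$, as permitted by \eqref{eq:Ja}. Its left side is then the right side of Proposition~\ref{prop:stationary}. Hence, for every $t\le1$,
\[
 \frac12\int R\,d\pi\le\mmse_\pi(1)\le\mmse_\pi(t)\le\int R_t(g,\cdot)\,d\pi .
\]
This is \eqref{eq:bayes}. As $\int R\,d\pi$ is finite, it is impossible that $R_t(g,\theta)<\frac12R(\theta)$ for all $\theta\in K$.

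(b) Take $L=(1+\lambda)^{-1}$, $T=1/L$ and $t_0=\frac25T$. By Lemma~\ref{lem:poincare}, $Q_\theta$ has Poincar\'e constant at most $\kappa=L^2$, and $t_0\kappa\le\frac25$. So Proposition~\ref{prop:gain} applies at $t_0$ with $\rho=\frac27$, by \eqref{eq:Jb}. Drop its nonnegative integral term and use Proposition~\ref{prop:local}. For all $\theta\in K$ and $t\le t_0$ we obtain
\[
 \tfrac12R(\theta)-e(\theta)+Qe(\theta)\le\mmse_{Q_\theta}(t_0)\le\mmse_{Q_\theta}(t).
\]
Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the regimes of Theorem~\ref{thm:main}, the worst case for least squares is a short interval on the line. High dimension, curved constraints and nonsmooth penalties give a competitor no larger uniform advantage. In case (a), the prior that certifies this is the long run law of the estimator when it is repeatedly refitted on noisy copies of its own output.

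The main limitation is the range $\lambda<\frac12$ at $t=1$, which includes the plain projection at equal sample size. The weight $\lambda=\frac12$ is substantial shrinkage. We have not optimized the thresholds $\frac12$ and $0.4$, but a better choice of coupling cannot remove them. To see the obstruction, take $\pi=\cN(0,s)$ with $s\to0$. The best coupling makes the right side of Proposition~\ref{prop:stationary} equal to $s-(1/L-L/8)s^2+o(s^2)$, whereas $\mmse_\pi(1)=s-s^2+o(s^2)$. At $L=1$ the bound recovers only $\frac78$ of the required second order term. We conjecture that $C(0,1)=\frac12$. Some restriction on $t$ is necessary, since $K=\R$, $f=0$ and $g(y)=y$ give $C(0,t)\le1/t$.

\appendix

\section{Assumptions and Extensions}

\subsection{Why the penalty is bounded below}
The condition is automatic when $\lambda>0$ or $K$ is bounded, and it holds for norm penalties. It cannot simply be dropped. For $K=\R^n$ and $f(x)=\ip bx$, the estimator is $Y-b$. Its risk is $n+\|b\|^2$, while $Y$ has risk $n$.

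\subsection{The constant cannot exceed one half}
For $\lambda=0$ and $t=1$ the following bound is due to \cite{cgz}. We need it for all parameters.

\begin{proposition}[Sharpness]\label{prop:sharp}
$C(\lambda,t)\le\frac12$ for all $\lambda\ge0$ and $t>0$.
\end{proposition}

\begin{proof}
Take $n=1$, $K=[-a,a]$, $f(x)=\lambda x^2/2$ and $g=0$. Then $P(y)$ is $y/(1+\lambda)$ clipped to $K$. Write $\theta=au$ with $|u|\le1$. On the event $|Z|>(2+\lambda)a$ we have $P(\theta+Z)=a\operatorname{sign}(Z)$. Hence $R(au)/a^2\to1+u^2$ uniformly in $u$ as $a\to0$. On the other hand, $R_t(g,au)/a^2=u^2\le\frac12(1+u^2)$. So for any $c>\frac12$ and small enough $a$, we have $R_t(g,\theta)<cR(\theta)$ on all of $K$.
\end{proof}

\subsection{Separable problems}

\begin{proposition}[Boxes]\label{prop:box}
Let $K$ be a product of compact intervals, and let $f(x)=\sum_if_i(x_i)$ with each $f_i$ convex and lower semicontinuous. Then some prior satisfies \eqref{eq:bayes} with $t=1$. The factor two is optimal for this class.
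\end{proposition}

\begin{proof}
Under a product prior, both $\int R\,d\pi$ and the Bayes risk are sums over coordinates. So let $n=1$. The kernel $Q$ is weakly continuous on a compact set, and hence has a stationary prior $\pi$. Let $\theta\sim\pi$, $Y=\theta+Z$, $X=P(Y)$ and $m(Y)=\E[\theta\mid Y]$. Both $P$ and $m$ are nondecreasing, the latter because $m'(y)=\Var(\theta\mid Y=y)$.

Fix $y$ and put $b=P(y)$. Since $X$ and $\theta$ have the same law,
\[
 \E[(X-b)\mathbf 1_{Y>y}]=\E(X-b)_+=\E(\theta-b)_+\ge\E[(\theta-b)\mathbf 1_{Y>y}].
\]
Thus $\E[(X-\theta)\mathbf 1_{Y>y}]\ge0$. Integrate against $m'(y)\,dy$ and use $\E(X-\theta)=0$ to get $\E[(X-\theta)m(Y)]\ge0$. It follows that $\E X\theta=\E Xm(Y)\ge\E\theta m(Y)=\E m(Y)^2$. Therefore
\[
 \int R\,d\pi=2(\E\theta^2-\E X\theta)\le2\big(\E\theta^2-\E m(Y)^2\big)=2\mmse_\pi(1).
\]
The example in Proposition~\ref{prop:sharp} shows optimality.
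\end{proof}

\section{Coupling and Admissibility Proofs}\label{app:coupling}

We use three published results.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Gaussian Poincar\'e inequality} (see \cite{bl}). For Lipschitz $h$ and standard Gaussian $Z$ in any dimension, $\Var h(Z)\le\E\|\nabla h(Z)\|^2$.
\item \emph{Talagrand's inequality} \cite{talagrand}. Every law $\nu$ on $\R^n$ satisfies $W_2^2(\nu,\gamma)\le2\KL(\nu\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance.
\item \emph{The I-MMSE identity} \cite{gsv}. If $X\sim\nu$ has a finite second moment, then $I(X;Y_T)=\frac12\int_0^T\mmse_\nu(s)\,ds$.
\end{enumerate}
We apply (F2) conditionally. For any random vectors $(W,U)$ there is, on an extension of the probability space, a vector $\widetilde Z$ with
\begin{equation}\label{eq:T2}
 \widetilde Z\sim\gamma\ \text{ independent of }U,\qquad
 \E\|W-\widetilde Z\|^2\le2\,\E\,\KL\big(\Law(W\mid U)\,\|\,\gamma\big).
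\end{equation}
To construct it, couple $\Law(W\mid U=u)$ optimally with $\gamma$ for each $u$. The couplings can be chosen measurably \cite[Corollary 5.22]{villani}. The conditional law of $\widetilde Z$ given $U$ is then $\gamma$, which gives independence.

\subsection{Proof of Lemma~\ref{lem:poincare}}
It suffices to check a Poincar\'e inequality on compactly supported $C^1$ functions. Indeed, if $h$ and $\nabla h$ are square integrable, multiply $h$ by a smooth cutoff $\chi(x/r)$ and let $r\to\infty$. By (F1), an $\ell$-Lipschitz image of a standard Gaussian therefore has Poincar\'e constant at most $\ell^2$. Since $P$ is $L$-Lipschitz, this proves the claim for $Q_\theta$.

Let $L<1$. The map $\nu\mapsto\int Q_\theta\,\nu(d\theta)$ is an $L$-contraction for $W_2$ on the complete space of laws on $K$ with finite second moment. Let $\pi$ be its fixed point. Start from a fixed $X_0\in K$ and set $X_k=P(X_{k-1}+Z_k)$ with independent $Z_k\sim\gamma$. Then $\Law(X_k)\to\pi$ weakly. Perturbing each $Z_j$ by $\delta_j$ changes $X_k$ by at most
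\[
 \sum_{j=1}^kL^{k-j+1}\|\delta_j\|\le\Big(\frac{L^2}{1-L^2}\Big)^{1/2}\Big(\sum_{j=1}^k\|\delta_j\|^2\Big)^{1/2}.
\]
So $\Law(X_k)$ has Poincar\'e constant at most $L^2/(1-L^2)$. For compactly supported $C^1$ functions, the inequality passes to the weak limit.\qed

\subsection{Proof of Proposition~\ref{prop:stationary}}
We may assume $I(X;U)<\infty$. Let $\mu$ be the mean of $\pi$. Draw $\theta\sim\pi$, and set $Y=\theta+Z$ and $X=P(Y)$. By stationarity $X\sim\pi$. Draw $U$ from its prescribed conditional law given $X$, conditionally independently of $(\theta,Z)$. Since $X$ is a function of $Y$, we have $I(Y;U)=I(X;U)$.

Put $W=Y-\mu$. The chain rule for relative entropy gives
\[
 \tfrac12V_\pi=\E\,\KL\big(\cN(\theta-\mu,I_n)\,\|\,\gamma\big)=I(\theta;Y)+\KL(\Law(W)\,\|\,\gamma).
\]
By (F3), $\KL(\Law(W)\|\gamma)=\frac12\int_0^1q_\pi$. A second use of the chain rule gives
\[
 \E\,\KL\big(\Law(W\mid U)\,\|\,\gamma\big)=I(X;U)+\frac12\int_0^1q_\pi(s)\,ds=:B .
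\]
Take $\widetilde Z$ from \eqref{eq:T2}, so that $\E\|W-\widetilde Z\|^2\le2B$. Set $\widetilde X=P(U+\widetilde Z)$ and $\Delta=X-\widetilde X$. The two data vectors differ by $Y-(U+\widetilde Z)=(W-\widetilde Z)-(U-\mu)$. Thus \eqref{eq:coco} yields
\begin{equation}\label{eq:mono}
 \ip\Delta{U-\mu}\le\ip\Delta{W-\widetilde Z}-\tfrac1L\|\Delta\|^2\le\tfrac L4\|W-\widetilde Z\|^2 .
\end{equation}
Because $U\sim\pi$ is independent of $\widetilde Z$, we have $\widetilde X\sim\pi$ and $\E\|\widetilde X-U\|^2=\int R\,d\pi$. As $X$ and $\widetilde X$ have the same law,
\[
 \E\ip\Delta{U-\mu}=\tfrac12\E\|\widetilde X-U\|^2-\tfrac12\E\|X-U\|^2 .
\]
By \eqref{eq:mono}, this is at most $LB/2$.\qed

\subsection{Proof of Proposition~\ref{prop:local}}
Assume again $I(X;U)<\infty$. Let $X=P(\theta+Z)$, and draw $U$ given $X$, conditionally independently of $Z$. Then $\E\,\KL(\Law(Z\mid U)\|\gamma)=I(Z;U)=I(X;U)$. Take $\widetilde Z$ from \eqref{eq:T2} with $W=Z$. The two sides of \eqref{eq:smooth}, at $y=\theta+Z$, give
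\begin{align*}
 \varphi(U+\widetilde Z)&\ge\varphi(\theta+Z)+\ip X{U-\theta}+\ip X{\widetilde Z-Z},\\
 \varphi(\theta+\widetilde Z)&\le\varphi(\theta+Z)+\ip X{\widetilde Z-Z}+\tfrac L2\|\widetilde Z-Z\|^2 .
\end{align*}
Subtract and take expectations. With $\Phi(x)=\E\varphi(x+Z)$, independence of $U$ and $\widetilde Z$ gives
\[
 \E\ip X{U-\theta}\le Q\Phi(\theta)-\Phi(\theta)+L\,I(X;U).
\]
Since $\Phi(x)=\frac12\|x\|^2+\frac n2-e(x)$, this reads
\[
 \E\big[\ip X{U-\theta}-\tfrac12\|U\|^2+\tfrac12\|\theta\|^2\big]\le e(\theta)-Qe(\theta)+L\,I(X;U).
\]
The left side equals $\frac12\E\|X-\theta\|^2-\frac12\E\|X-U\|^2$, and $\E\|X-\theta\|^2=R(\theta)$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}
Suppose that $R_t(g,\theta)<cR(\theta)$ for all $\theta\in K$. In particular $R>0$ on $K$. Also $\mmse_{Q_\theta}(t)\le c\,QR(\theta)$. With $h=e-cR$, the hypothesis gives
\begin{equation}\label{eq:drift}
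 \big(\tfrac12-c\big)R(\theta)\le h(\theta)-Qh(\theta),\qquad\theta\in K .
\end{equation}
All terms are finite, because $e$ and $R$ are continuous with at most quadratic growth.

We first bound $h$ from below. The function $e_0$ is convex and bounded below by $\inf_Kf$. Its gradient $y-P(y)$ is $1$-Lipschitz by \eqref{eq:coco}. So $e$ is convex with $1$-Lipschitz gradient $\nabla e(\theta)=\theta-\E P(\theta+Z)$, and $e_*=\inf_{\R^n}e$ is finite. A gradient step gives $\|\nabla e\|^2\le2(e-e_*)$. Since $P$ is $1$-Lipschitz, the total variance of $P(\theta+Z)$ is at most $n$. Hence $R\le\|\nabla e\|^2+n$, and
\begin{equation}\label{eq:hlower}
 h\ge e_*+(1-2c)(e-e_*)-cn .
\end{equation}

Suppose that all sublevel sets of $e$ are bounded. By \eqref{eq:hlower}, $h$ attains its minimum over $K$. At a minimizer $h-Qh\le0$, so \eqref{eq:drift} contradicts $R>0$.

Otherwise, some closed convex sublevel set of $e$ contains a ray $\{x+sv:s\ge0\}$ with $\|v\|=1$. By Jensen's inequality $e_0\le e$, so $e_0$ is bounded above on this ray. For every $y$, convexity gives
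\[
 e_0(x+sv)\ge e_0(y)+\ip{y-P(y)}{x+sv-y}.
\]
Letting $s\to\infty$ shows that $\ip{y-P(y)}v\le0$. Thus $\ip{P(\theta+Z)-\theta}v\ge\ip Zv$, and $R(\theta)\ge\E\ip Zv_+^2=\frac12$ for every $\theta$. Now \eqref{eq:drift} gives $h(\theta)\ge\inf_Kh+\frac12(\frac12-c)$ for all $\theta\in K$. This is impossible, since $\inf_Kh$ is finite by \eqref{eq:hlower}.\qed

\section{Bayes Risk Proofs}\label{app:bayes}

Throughout, $\E X=0$ and we omit the subscript $\nu$. We use Mehler's formula. If $Z,Z'$ are jointly Gaussian, each with law $\gamma$, with $\E ZZ'^\top=aI_n$, and if $h=\sum_kh_k$ is the Hermite decomposition of $h\in L^2(\gamma)$, then
\begin{equation}\label{eq:mehler}
 \E[h(Z)\mid Z']=\sum_{k\ge0}a^kh_k(Z').
\end{equation}
The posterior mean grows at most linearly. Indeed, by Jensen's inequality,
\[
 \tfrac s2\|m_s(y)-y\|^2\le\log\E\big[e^{s\|X-y\|^2/2}\mid Y_s=y\big]
 =-\log\E e^{-s\|X-y\|^2/2}\le\tfrac s2\E\|X-y\|^2 .
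\]
This justifies the Hermite expansions and the differentiation under Gaussian integrals below.

\subsection{Proof of Lemma~\ref{lem:info}}
Fix an integer $N$ and put $\delta=T/N$. Split the observation into blocks $B_j=\sqrt\delta\,X+Z_j$ for $j=1,\dots,N$, with independent $Z_j\sim\gamma$. The statistic $Y_T=(N\sqrt\delta)^{-1}\sum_jB_j$ is sufficient for $X$. We may therefore draw $U$ from the posterior given $B=(B_1,\dots,B_N)$. Write $m=m_T(Y_T)$.

The pairs $(X,B)$ and $(U,B)$ have the same law, and $X$ and $U$ are independent given $B$. The chain rule gives
\begin{equation}\label{eq:chain}
 I(X;U)=I(X;B)-I(X;B\mid U),\qquad
 I(X;B\mid U)=\sum_{j=1}^NI(X;B_j\mid U,B_{<j}).
\end{equation}
Given $(U,B_{<j})$, the block $B_j$ has law $\cN(\sqrt\delta\,U,I_n)$. Let $\mathcal F_j=\sigma(X,U,B_{<j})$. The relative entropy of any law with respect to $\cN(a,I_n)$ is at least half the squared distance from its mean to $a$, for instance by (F2). Hence
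\begin{equation}\label{eq:meanshift}
 I(X;B_j\mid U,B_{<j})\ge\tfrac12\E\big\|\E[B_j\mid\mathcal F_j]-\sqrt\delta\,U\big\|^2 .
\end{equation}

We compute this conditional mean. Let $p(b\mid x)$ be the likelihood and $p(b)$ the marginal density of $B$. Given $X=x$ and $U=u$, the density of $B$ is proportional to $p(b\mid x)p(b\mid u)/p(b)$. We have
\[
 \nabla_{b_j}\log p(b\mid x)=\sqrt\delta\,x-b_j,\qquad
 \nabla_{b_j}\log p(b)=\sqrt\delta\,m-b_j .
\]
So the conditional density of $(B_j,\dots,B_N)$ given $\mathcal F_j$ has logarithmic gradient $\sqrt\delta\,(X+U-m)-B_j$ in the variable $b_j$. This vector is integrable, and an integrable gradient of a $C^1$ density integrates to zero. Writing $g_j=\E[m\mid\mathcal F_j]$, we obtain
\[
 \E[B_j\mid\mathcal F_j]-\sqrt\delta\,U=\sqrt\delta\,(X-g_j).
\]

Since $X$ is $\mathcal F_j$-measurable, $\E\ip X{g_j}=\E\ip Xm=q(T)$. Given $X$, the vector $m$ is a function of $N^{-1/2}\sum_iZ_i$, and $B_{<j}$ reveals the first $j-1$ summands. Jensen's inequality and \eqref{eq:mehler} with $a^2=(j-1)/N$ give
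\[
 \E\|g_j\|^2\ge\E\big\|\E[m\mid X,B_{<j}]\big\|^2=\psi\Big(\frac{j-1}N\Big),
 \qquad\psi(u):=\sum_{k\ge0}u^kv_k(T).
\]
Summing \eqref{eq:meanshift} over $j$ yields
\[
 I(X;B\mid U)\ge\frac T2\Big(V-2q(T)+\frac1N\sum_{j=0}^{N-1}\psi(j/N)\Big).
\]
By (F3), $I(X;B)=\frac T2V-\frac12\int_0^Tq$. Insert both into \eqref{eq:chain}, and note that the law of $(X,U)$ does not depend on $N$. The function $\psi$ is continuous on $[0,1]$. As $N\to\infty$, the Riemann sum therefore tends to $\int_0^1\psi=H(T)$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}
Assume $q(t)>0$, since otherwise there is nothing to prove. Let $G(x)=\E\,m_t(x+Z/\sqrt t)$. This function is $C^1$, with Jacobian $DG(x)=\sqrt t\,\E[m_t(x+Z/\sqrt t)Z^\top]$. Therefore
\[
 \E G(X)=0,\qquad\E\|G(X)\|^2=v_0(t),\qquad\E\|DG(X)\|_F^2=t\,v_1(t).
\]
The Poincar\'e inequality, summed over the coordinates of $G$, gives $v_0(t)\le t\kappa\,v_1(t)\le t\kappa\,(q(t)-v_0(t))$. Thus $v_0(t)\le\rho\,q(t)$. Consequently, for every $b\in[0,1]$,
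\begin{equation}\label{eq:split}
 v_0(t)+b\sum_{k\ge1}v_k(t)=b\,q(t)+(1-b)v_0(t)\le\big(\rho+(1-\rho)b\big)q(t).
\end{equation}

For $s\ge t$, realize $Y_t$ as $Y_s$ plus independent Gaussian noise, and put
\[
 \bar m_s=\E[m_t(Y_t)\mid Y_s]=\E[m_t(Y_t)\mid X,Y_s].
\]
The second expression gives $\E\ip X{\bar m_s}=\E\ip X{m_t(Y_t)}=q(t)$. The first shows that $\bar m_s$ is a function of $Y_s$, so
\begin{equation}\label{eq:overlap}
 q(t)=\E\ip{m_s(Y_s)}{\bar m_s}.
\end{equation}
The standardized noises in $Y_t$ and $Y_s$ are independent of $X$ and have correlation $\sqrt{t/s}$. Expand $\bar m_s$ in the standardized noise of $Y_s$, given $X$. By \eqref{eq:mehler}, its component of degree $k$ has mean squared norm $(t/s)^kv_k(t)$. Cauchy--Schwarz in \eqref{eq:overlap}, followed by \eqref{eq:split} with $b=t/s$, gives
\[
 q(t)^2\le q(s)\sum_{k\ge0}(t/s)^kv_k(t)\le q(s)\big(\rho+(1-\rho)t/s\big)q(t).
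\]
This is the first claim.

For the second, take $s=T$ and $r=t/T\le\frac12$. Components of different degrees are orthogonal. So \eqref{eq:overlap} and a weighted Cauchy--Schwarz inequality give
\[
 q(t)^2\le\Big(\sum_{k\ge0}\sqrt{v_k(T)\,r^kv_k(t)}\Big)^2\le H(T)\sum_{k\ge0}(k+1)r^kv_k(t).
\]
For $k\ge1$ we have $(k+1)r^k\le2r$. By \eqref{eq:split} with $b=2r$, the last sum is at most $(\rho+2(1-\rho)r)\,q(t)$.\qed

\section{Extended Related Work}\label{app:related}

\subsection{Admissibility and variance of least squares}
Chatterjee \cite{chatterjee} and Chen et al.\ \cite{cgz} already take as prior the law of the maximizer of a Gaussian process, restricted to a small ball. Chatterjee also compares the parameter with a posterior sample. Kur et al.\ \cite{kpr} use Brouwer's theorem to find a parameter at which least squares has small bias, and control the variance there by Lipschitz concentration. Our stationary prior is a fixed point at the level of laws. It gives the parameter and the estimate the same distribution, which is the source of the exact factor two. Bounding fluctuations of fitted values by a Poincar\'e or Brascamp--Lieb inequality in the responses is an established device, used for nonlinear least squares by Kharel et al.\ \cite{kharel}. Lemma~\ref{lem:poincare} applies it along the refitting chain.

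\subsection{Posterior sampling and transport denoisers}
A posterior sample has twice the Bayes risk, a fact that underlies the perception-distortion bound of \cite{bm}. Denoisers whose output has the law of the prior are studied in \cite{gts}. Under a stationary prior, $P$ is the gradient of a convex function that sends the law of the data to the prior, so it is the Brenier map between them. The preprints \cite{subg,immse} compare this transport estimator with the posterior mean after integrating over all noise levels, and the ratio of the integrated risks is below two. Our comparison is at a single noise level. It relies on the Lipschitz property of $P$.

\subsection{Information and functional inequalities}
The use of \eqref{eq:smooth} with Talagrand's inequality in Proposition~\ref{prop:local} is in the spirit of Maurey's infimal convolution method \cite{maurey}. The block argument in Lemma~\ref{lem:info} is a discrete form of F\"ollmer's drift representation of relative entropy, as presented in \cite{lehec}. The step $v_0(t)\le\rho\,q(t)$ in Lemma~\ref{lem:growth} is a form of the known bound on the maximal correlation of a Gaussian channel under a Poincar\'e inequality \cite{ko}.

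\end{document}
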